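\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Outpacing Stochastic Gradient Descent without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic model building and stochastic line search evaluate a mini-batch more than once, but pass no vector other than the iterate to the next iteration. We determine how fast such memoryless methods can be on nonconvex problems with bounded variance and mean-squared smooth gradients. Suppose that an iteration may evaluate $m$ sample gradients and move within their span. We show that, up to logarithmic factors, $\epsilon^{-4}/\sqrt m$ evaluations are necessary and sufficient to reach gradient norm $\epsilon$, for every $m$ up to order $\epsilon^{-2}$. This rate connects that of stochastic gradient descent with that of optimal variance reduction. The upper bound is attained by repeatedly correcting a short gradient step with same-batch gradient differences. The lower bound holds for every rule of choosing the step lengths, even one that knows the objective. In particular, with a fixed number of gradients per iteration, no method of this kind improves on stochastic gradient descent by more than a constant factor.
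\end{abstract}

Stochastic gradient descent (SGD) finds a point with gradient norm $\epsilon$ after $O(\epsilon^{-4})$ gradient evaluations \citep{GL}. Many methods try to get more out of each mini-batch by examining it at a second point. Stochastic line search uses the batch loss at a trial point to select the step length \citep{Vas}. The stochastic model building (SMB) algorithm of \citet{SMB} also computes the batch gradient there, and uses the gradient difference to change the direction. Its authors stress that, in contrast to quasi-Newton methods, SMB stores nothing from past iterations. Their guarantee concerns a variant with an independent batch, and it has the same order as that of SGD. This leaves a basic question open: can curvature information that is collected and discarded within one iteration improve the complexity of SGD, and if so, by how much?

Same-batch gradient differences are known to help when they are accumulated. Recursive gradient estimators \citep{SARAH} lead to the complexity $O(\epsilon^{-3})$ \citep{SPIDER,STORM,PAGE}. These methods carry an estimator across roughly $\epsilon^{-2}$ samples. If the estimator is restarted from a smaller batch of size $b$, then the usual bounds on the squared gradient norm stall at order $1/b$ \citep{SCSG,PAGE}. A tilted minibatch-prox method has also been studied recently as an implicit form of variance reduction \citep{MBP}. We are not aware of an earlier improvement on the order $\epsilon^{-4}$, under first-order smoothness alone, by a method that discards all of its directions after far fewer than $\epsilon^{-2}$ evaluations.

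The known lower bounds do not rule out such an improvement. \citet{Arj} prove that $\epsilon^{-4}$ evaluations are necessary when the sample gradients need not be smooth. Under mean-squared smoothness, which is what makes a gradient difference informative, their bound is $\epsilon^{-3}$. \citet{DS} prove an $\epsilon^{-4}$ bound for SGD, which evaluates each sample once. For deterministic strongly convex problems, \citet{KDG} study how the length of the memory limits subspace methods.

Our contributions are as follows. We give a memoryless method that evaluates $m$ sample gradients per iteration and needs $\sqrt m$ times fewer evaluations than SGD. Thus, its number of iterations decreases like $m^{-3/2}$, whereas that of mini-batch SGD decreases like $m^{-1}$. We then prove that this gain is optimal up to logarithmic factors. The lower bound is our main technical result. It shows that the rate $\epsilon^{-3}$ requires directions to be kept for nearly $\epsilon^{-2}$ evaluations, and that no adaptation of step lengths can replace this memory.

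\section{Repeated Model Building.}

We consider the problem
\[
\min_x\ f(x)=\E[F(x,\xi)],
\]
where $F(\cdot,\xi)$ is continuously differentiable with gradient $g(\cdot,\xi)$. All of our bounds are independent of the dimension, so we let $x$ range over $\R^n$ or a separable Hilbert space.

\citet{SMB} observe that their step is a combination of the two batch gradients of the current iteration. We turn this observation into a definition. A method is \emph{memoryless with budget $m$} if it has the following form. Iteration $k$ receives $m$ fresh samples and evaluates $m_k\in\{1,\dots,m\}$ sample gradients $g_j=g(z_j,\xi_j)$. Each $\xi_j$ is one of the fresh samples, with repetitions allowed, and
\begin{equation}\label{eq:class}
z_j\in x_k+\spn\{g_1,\dots,g_{j-1}\},\qquad x_{k+1}\in x_k+\spn\{g_1,\dots,g_{m_k}\}.
\end{equation}
The coefficients of these combinations are unrestricted. They may depend on $k$, on the whole history, on any number of function values, and even on $f$. Hence, it is only the \emph{directions} that are forgotten. Some restriction like \eqref{eq:class} is needed to give the question a meaning, since an unrestricted method could hide data in the trailing digits of $x_k$.

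This class contains SGD with any schedule or adaptive scalar step length, stochastic line search, and sharpness-aware minimization \citep{SAM}. It contains SMB and its independent-batch variant on problems with one parameter group. It also contains stochastic proximal methods whose subproblems are solved with at most $m$ sample gradients.

Our method is given in Algorithm~\ref{alg}. Like SMB, it starts with an SGD step $s$ and measures the change $y$ of a batch gradient along this step. It then takes the corrected step $s-\beta y$, and repeats the correction a geometrically distributed number of times. The essential point is that the first step length $\alpha_k$ is much smaller than the step length $\beta$ of the corrections.

\begin{algorithm}[ht]
\KwIn{$x_1$, step lengths $\{\alpha_k\}$ and $\beta$, batch sizes $b$ and $b'$, and $p\in(0,1)$}
\For{$k=1,\dots,K$}{
 $\bar g=\frac1b\sum_{i=1}^b g(x_k,\xi_i)$ with a new batch\;
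 $s=-\alpha_k\bar g$,\quad $z=x_k+s$\;
 \While{an independent coin with success probability $1-p$ succeeds}{
  $y=\frac1{b'}\sum_{i=1}^{b'}\big(g(z,\xi'_i)-g(z-s,\xi'_i)\big)$ with a new batch\;
  $s=s-\beta y$\;
  $z=z+s$\;
 }
 $x_{k+1}=z$\;
}
\caption{RMB: Repeated Model Building}\label{alg}
\end{algorithm}

Throughout, we write
\begin{equation}\label{eq:par}
\eta=(1-p)\beta,\qquad \lambda=p/\eta,\qquad \gamma_k=\alpha_k/\eta .
\end{equation}
With $\alpha_k=\beta$, the algorithm is PAGE \citep{PAGE}. Our change is to damp the restart gradient while leaving the gradient differences undamped. This differs from damping the final displacement, as in the two-level step lengths of \citet{Mal}, because it also changes the points where the gradients are evaluated.

\paragraph{An example.} Let $f$ be quadratic with Hessian $0\preceq H\preceq LI$, and let $\beta\le1/L$. The expected step of RMB is
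\[
-\alpha_k\sum_{j\ge0}(1-p)^j(I-\beta H)^j\nabla f(x_k)=-\gamma_k(H+\lambda I)^{-1}\nabla f(x_k).
\]
So RMB samples a Neumann series for a damped Newton step, in the spirit of \citet{LISSA}. The step length is about $\gamma_k/L$ in the steepest directions, where noise is most harmful, and $\gamma_k/\lambda$ in the flat ones. We show next that $m$ evaluations permit $\lambda$ of order $L/\sqrt m$, and that the gain $L/\lambda$ survives on general nonconvex functions.

\section{Convergence Analysis.}

We make the standard assumptions of variance reduction methods.

\medskip
\noindent\textbf{Assumption 1:} The function $f$ is bounded below by $f^{low}$, and $f(x_1)-f^{low}\le\Delta$.

\noindent\textbf{Assumption 2:} The samples are independent copies of $\xi$. For all $x$ and $x'$, we have $\E[g(x,\xi)]=\nabla f(x)$ and
\[
\E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \E\|g(x,\xi)-g(x',\xi)\|^2\le L^2\|x-x'\|^2 .
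\]

The last condition implies that $\nabla f$ is $L$-Lipschitz. It holds whenever every sample gradient is $L$-Lipschitz. The proofs of all theorems are given in the Appendix.

\begin{theorem}\label{thm:descent}
Suppose that Assumptions 1 and 2 hold, $0<L\beta\le\frac15\min\{1,\sqrt{pb'}\}$, and $\gamma_k\in(0,1]$ are deterministic. Then the iterates of RMB satisfy
\[
\sum_{k=1}^K\gamma_k\,\E\|\nabla f(x_k)\|^2\le 2\lambda\big(f(x_1)-f^{low}\big)+\|\nabla f(x_1)\|^2+\frac{\sigma^2}{b}\sum_{k=1}^K\gamma_k^2 .
\]
\end{theorem}

Apart from the initial gradient, this is the classical bound for SGD with step lengths $\gamma_k/L$, but with $L$ replaced by $\lambda$. For instance, take an integer $q\ge2$ and set $b=q^2$, $b'=q$, $p=1/q$ and $\beta=1/(5L)$. On average, an iteration then has $q$ sequential steps and at most $3q^2$ evaluations, and $\lambda=5L/(q-1)$. The initial gradient is taken care of by a preliminary run of SGD. To state the resulting complexity, we define
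\[
\mathcal C_m=\frac{\Delta L\sigma^2}{\sqrt m\,\epsilon^4}.
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1 and 2 hold and $1\le m\le\min\{\sigma^2,L\Delta\}/\epsilon^2$. There is a memoryless method with budget $m$ that makes $O\big(\mathcal C_m\sqrt{\log(2\mathcal C_m)}\big)$ gradient evaluations and returns an iterate $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $0.7$. If the budget has to hold only in expectation, then $O(\mathcal C_m)$ expected evaluations suffice.
\end{theorem}

At $m=1$, the quantity $\mathcal C_m$ is the complexity of SGD. At $m=\sigma^2/\epsilon^2$, it equals $\Delta L\sigma/\epsilon^3$, which is optimal even with unlimited memory \citep{Arj}.

\section{A Matching Lower Bound.}

We now show that $\mathcal C_m$ is the correct order throughout this range.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Delta,L,\sigma,\epsilon,D>0$, let $m\ge1$ be an integer, and put $\ell=1+\log m$. Suppose that $m\ell^3\le c\min\{\sigma^2,L\Delta\}/\epsilon^2$. Then there is a problem on $\ell_2$ that satisfies Assumptions 1 and 2 with $x_1=0$, and for which the following holds with probability at least $0.99$. For every memoryless method with budget $m$ that evaluates gradients only in the ball $\|x\|\le D$, every point $x$ in the span of its first
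\[
c\,\mathcal C_m/\ell^{9/2}
\]
sample gradients satisfies $\|\nabla f(x)\|>\epsilon$.
\end{theorem}

The conclusion covers all iterates, trial points and averages. The radius $D$ is arbitrary and does not enter the bound. For a deterministic method that computes its coefficients from function values and inner products, the radius can be dropped and the problem can be taken finite-dimensional; see the end of the Appendix.

The logarithmic factor depends only on $m$. Thus, for every fixed budget, the optimal complexity is exactly of order $\Delta L\sigma^2/\epsilon^4$. By contrast, one extra vector gives the order $\epsilon^{-3}$, up to logarithms, with two evaluations per iteration \citep{STORM}.

The hard problem is a chain whose coordinates are unlocked one at a time, as in \citet{CDHS}. Each sample adds noise in a subspace of its own. This noise varies with $x$ at all length scales, so no finite-difference scheme can cancel it without also cancelling the signal. Consequently, every move along the chain adds noise to the iterate. The next coordinate is unlocked only in a small region, which we call a gate, where the accumulated noise must be small. Between two gates, a memoryless method can neither advance nor remove old noise faster than by averaging fresh gradients. It therefore needs about $\sigma^2/\epsilon^2$ evaluations per gate, and there are about $\Delta L/(\sqrt m\,\epsilon^2)$ gates.

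\section{Conclusion.}

Model building without memory can improve the complexity of SGD, and the possible improvement is the square root of the number of gradients evaluated per iteration. It is attained by a short gradient step followed by repeated curvature corrections.

Some questions remain. Our bounds differ by logarithmic factors when $m$ grows. The lower bound is proved under mean-squared smoothness, rather than under a common Lipschitz constant $L$ for all sample gradients. It also does not cover coordinatewise operations, which leave the span in \eqref{eq:class}. Finally, the step lengths of RMB depend on the problem constants, and we have not tested the method numerically.

\clearpage
\appendix
\noindent{\large\bf APPENDIX}

\medskip
\noindent Below, $C$ denotes an absolute constant that may change from line to line. For a random vector $X$, we write $\Var X=\E\|X-\E X\|^2$.

\section*{Proof of Theorem \ref{thm:descent}}

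Fix an iteration $k$. Let $s_0,s_1,\dots$ be its successive steps, with $s_j=0$ after the loop has ended. Put
\[
z_0=x_k,\qquad z_{j+1}=z_j+s_j,\qquad r_j=-s_j/\eta,\qquad e_j=\nabla f(z_j)-r_j .
\]
We use a potential of the type employed by \citet{PAGE}:
\[
\Phi_j=f(z_j)-f^{low}+\frac1{2\lambda}\|e_j\|^2\ge0 .
\]
Condition on the history up to the computation of $s_j$, and suppose that the loop has not ended. Then
\[
r_{j+1}=B\Big(r_j+\frac{y}{1-p}\Big),
\]
where $B$ is a Bernoulli variable with mean $1-p$ that is independent of $y$. The vector $y$ has mean $d=\nabla f(z_{j+1})-\nabla f(z_j)$. By Assumption 2, $\|d\|\le L\eta\|r_j\|$ and $\Var y\le L^2\eta^2\|r_j\|^2/b'$. Hence, $\Var(Br_j)=p(1-p)\|r_j\|^2$ and
\[
\Var\frac{By}{1-p}=\frac{p\|d\|^2+\Var y}{1-p}\le(1-p)\Big(p+\frac1{b'}\Big)L^2\beta^2\|r_j\|^2\le\frac2{25}\,p(1-p)\|r_j\|^2 .
\]
Since $(1+\sqrt2/5)^2\le1.7$, the triangle inequality gives $\Var r_{j+1}\le1.7\,p(1-p)\|r_j\|^2$. Moreover, $\E r_{j+1}=(1-p)r_j+d$, so that $\E e_{j+1}=e_j+pr_j$. Therefore,
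\[
\E\|e_{j+1}\|^2\le\|e_j\|^2+2p\langle e_j,r_j\rangle+1.7\,p\|r_j\|^2 .
\]
The Lipschitz continuity of $\nabla f$ and $L\eta\le1/5$ yield
\[
f(z_{j+1})\le f(z_j)-\eta\langle e_j,r_j\rangle-0.9\,\eta\|r_j\|^2 .
\]
We multiply the first inequality by $1/(2\lambda)=\eta/(2p)$ and add the second. The inner products cancel, and we obtain $\E\Phi_{j+1}\le\Phi_j$. After the loop has ended, $\Phi_j$ is constant and equal to $\Phi(x_{k+1})$, where
\[
\Phi(x)=f(x)-f^{low}+\frac1{2\lambda}\|\nabla f(x)\|^2 .
\]
The loop ends almost surely, and $r_0=\gamma_k\bar g$. By Fatou's lemma,
\begin{align*}
\E[\Phi(x_{k+1})\mid x_k]\le\E[\Phi_0\mid x_k]
&\le f(x_k)-f^{low}+\frac{(1-\gamma_k)^2}{2\lambda}\|\nabla f(x_k)\|^2+\frac{\gamma_k^2\sigma^2}{2\lambda b}\\
&\le\Phi(x_k)-\frac{\gamma_k}{2\lambda}\|\nabla f(x_k)\|^2+\frac{\gamma_k^2\sigma^2}{2\lambda b}.
\end{align*}
Summing over $k$ completes the proof. \qed

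\section*{Proof of Theorem \ref{thm:upper}}

Let $K_*=\mathcal C_m/m$, which is at least $1$ by the condition on $m$. Put $b=\lceil m/3\rceil$ and $n=\lfloor m/3\rfloor$, so that $b+2n\le m$. Let $K$ be the least positive integer with $K\ge C_0K_*\sqrt{\kappa}$, where $\kappa=\log(10K)$ and $C_0$ is a large absolute constant. Then $K=O(K_*\sqrt{\log(2K_*)})$.

We first run SGD with batch size $b$ and step length $\alpha=\min\{1/L,\sqrt{\Delta b/(L\sigma^2K)}\}$. We stop at an iterate $\hat x$ whose index is drawn in advance, uniformly from $\{1,\dots,K\}$. The standard inequality
\[
\E f(x_{k+1})\le\E f(x_k)-\frac\alpha2\E\|\nabla f(x_k)\|^2+\frac{L\alpha^2\sigma^2}{2b}
\]
gives $\E f(\hat x)-f^{low}\le3\Delta/2$. With $t=\sqrt mK_*/K$, it also gives
\begin{equation}\label{eq:warm}
\E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}K+3\sqrt{\frac{L\Delta\sigma^2}{bK}}\le(2t+6\sqrt t)\,\epsilon^2,
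\end{equation}
where we used $m\epsilon^2\le\sigma^2$.

If $n<2\kappa$, then $m\le8\kappa$ and $t\le\sqrt8/C_0$. So \eqref{eq:warm} is at most $\epsilon^2/5$, and we return $\hat x$.

Otherwise, $t\le\sqrt m$ and $m\epsilon^2\le L\Delta$ show that \eqref{eq:warm} is at most $8L\Delta/\sqrt m$. We run $K$ iterations of RMB from $\hat x$ with
\[
b'=1,\qquad p=\frac\kappa n\le\frac12,\qquad\beta=\frac{\sqrt p}{5L},\qquad\gamma_k=\gamma=\frac{b\epsilon^2}{10\sigma^2}\le1 .
\]
Then $\lambda\le10L\sqrt p\le CL\sqrt{\kappa/m}$. By Theorem~\ref{thm:descent}, a uniformly chosen iterate $x$ of this run satisfies
\[
\E\|\nabla f(x)\|^2\le\frac{3\lambda\Delta+8L\Delta/\sqrt m}{\gamma K}+\frac{\epsilon^2}{10}\le\Big(\frac{C\sqrt\kappa K_*}{K}+\frac1{10}\Big)\epsilon^2\le\frac{\epsilon^2}5 .
\]
In both cases, Markov's inequality gives success with probability at least $0.8$. To enforce the budget, we end every loop after at most $n$ corrections. This alters the run with probability at most $K(1-p)^n\le0.1$. The total number of evaluations is at most $2mK$.

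For the last claim, we repeat the argument with $\kappa=1$ and do not truncate the loops. An iteration of RMB then has $b+2(1-p)/p\le m$ evaluations in expectation. \qed

\section*{Proof of Theorem \ref{thm:lower}}

We construct a normalized problem with an integer parameter $T\ge2$ and a real parameter $R\ge1$, and rescale it at the end.

\paragraph{Noise that cannot be cancelled.} For a separable Hilbert space $\mathcal H$, consider the Gaussian feature map
\[
\Gamma(x)=e^{-\|x\|^2/4}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{2^jj!}},\qquad\langle\Gamma(x),\Gamma(x')\rangle=e^{-\|x-x'\|^2/4}.
\]
Its values have norm one, and its first two derivatives are bounded by $C$. Let $\nu_0=\lceil C_*\ell\rceil$, where $C_*$ is a large absolute constant, and define
\[
\omega_\nu=\ell^{-1/2}\min\{1,2^{-3(\nu-\nu_0)/2}\},\qquad\Psi_0(x)=\bigoplus_{\nu\ge0}\omega_\nu2^{-\nu}\,\Gamma(2^\nu x).
\]
We have $\sum_\nu\omega_\nu^2\le C$ and $\sum_\nu4^\nu\omega_\nu^2<\infty$. Hence, $\Psi_0$ and its derivative $\Psi_0'$ are bounded by $C$, and $\Psi_0'$ is Lipschitz with a constant that depends on $m$.

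We call a real $C^3$ function \emph{regular at scale $r$} if its $j$th derivative has operator norm at most $r^{-j}$ for $j=0,1,2,3$.

\begin{lemma}\label{lem:noise}
Let $z_1,\dots,z_q\in\mathcal H$ with $q\le m$, and let $h$ be regular at scale $1$ on their affine hull. Then, for all real $c_1,\dots,c_q$,
\[
\Big|\sum_ic_ih(z_i)\Big|\le C\sqrt q\,\ell^{3/2}\,\Big\|\sum_ic_i\Psi_0(z_i)\Big\| .
\]
\end{lemma}

\begin{proof}
We identify the affine hull with a subspace of $\R^m$, and extend $h$ by composing it with the orthogonal projection. Write $\Lambda(u)=\sum_ic_iu(z_i)$ and $n_\nu=\|\sum_ic_i\Gamma(2^\nu z_i)\|$. Let $M<\infty$ be the supremum of $|\Lambda|$ over the functions on $\R^m$ that are regular at scale $1$. Let $P_ru(x)=\E\,u(x+rZ)$, where $Z$ is standard Gaussian in $\R^m$.

First, for bounded $u$ and $r=2^{-\nu}$, we claim that
\begin{equation}\label{eq:trace}
|\Lambda(P_ru)|\le\sqrt q\,\|u\|_\infty\,n_\nu .
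\end{equation}
For constant $u$, this is a case of an inequality of \citet{Vyb}. In general, let $\phi_i\in L^2(\R^m)$ be the square root of the density of $z_i+rZ$. Then $\langle\phi_i,\phi_j\rangle=e^{-\|z_i-z_j\|^2/(8r^2)}$. The operator $\sum_ic_i\,\phi_i\otimes\phi_i$ has rank at most $q$ and Hilbert--Schmidt norm $n_\nu$, so its trace norm is at most $\sqrt q\,n_\nu$. The trace of its composition with multiplication by $u$ equals $\Lambda(P_ru)$. This proves \eqref{eq:trace}.

Next, put $U_r=2P_r-P_{\sqrt2r}$. Then
\begin{equation}\label{eq:tele}
U_r-U_{2r}=P_rW_r,\qquad W_r=2I-P_r-2P_{\sqrt3r}+P_{\sqrt7r}.
\end{equation}
The operator $W_r$ annihilates polynomials of degree at most two. Taylor's formula therefore gives $\|W_rh\|_\infty\le Cm^{3/2}r^3$.

At the larger scales, we avoid the factor $m^{3/2}$ by replacing $h$ with another function. Define
\[
|x|_*=\max\Big\{\|x\|/\sqrt m,\ \max_e|\langle e,x\rangle|\Big\},
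\]
where $e$ ranges over the normalizations of the nonzero vectors $z_i-z_j$ and $\nabla h(z_i)$. There are at most $m^2$ of them, so $\E|Z|_*\le C\sqrt\ell$. On the convex set $|x-z_i|_*\le2/m$, we have $\|\nabla h(x)-\nabla h(z_i)\|\le2/\sqrt m$. Thus, $h$ is $3$-Lipschitz there with respect to $|\cdot|_*$. Also, $|h(z_i)-h(z_j)|\le|z_i-z_j|_*$. Treating pairs at distance at most $1/m$ and more than $1/m$ separately, we see that $h$ is $9$-Lipschitz in this norm on
\[
\Omega=\bigcup_i\{x:|x-z_i|_*\le1/m\}.
\]
Let $u(x)$ be $\inf_{x'\in\Omega}\{h(x')+9|x-x'|_*\}$, truncated to $[-1,1]$. Then $u=h$ on $\Omega$, and $u$ is $9$-Lipschitz with respect to $|\cdot|_*$. Hence, $\|W_ru\|_\infty\le C\sqrt\ell\,r$.

With $\varrho=2^{-\nu_0}$, we now decompose
\[
h=U_\varrho u+(h-U_\varrho h)+U_\varrho(h-u).
\]
We expand the first two terms by \eqref{eq:tele}, starting from $U_1u=P_1(2u-P_1u)$, and apply \eqref{eq:trace}. Their contribution to $|\Lambda(h)|$ is at most
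\begin{equation}\label{eq:main}
C\sqrt q\Big(\sqrt\ell\sum_{\nu\le\nu_0}2^{-\nu}n_\nu+m^{3/2}\sum_{\nu>\nu_0}8^{-\nu}n_\nu\Big)\le C\sqrt q\,\ell^{3/2}\Big(\sum_\nu\omega_\nu^24^{-\nu}n_\nu^2\Big)^{1/2}.
\end{equation}
Here we used the Cauchy--Schwarz inequality and $m^{3/2}4^{-\nu_0}\le1$. The last factor equals $\|\sum_ic_i\Psi_0(z_i)\|$.

It remains to treat the third term. The function $h-u$ is bounded by $2$, and it vanishes within Euclidean distance $1/m$ of every $z_i$. We differentiate the Gaussian density and apply the Cauchy--Schwarz inequality. Within distance $1/(2m)$ of any $z_i$, the derivatives of $U_\varrho(h-u)$ of orders $0$ to $3$ are then at most
\[
C\varrho^{-3}\,\mathbb P\big(\sqrt2\varrho\|Z\|\ge1/(2m)\big)^{1/2}\le Cm^6\varrho,
\]
since $\E\|Z\|^8\le Cm^4$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. The function $\chi(x)=1-\prod_i\psi(4m^2\|x-z_i\|^2)$ equals $1$ at the points $z_i$ and vanishes outside these neighborhoods. Its derivatives of orders $0$ to $3$ are at most $Cm^6$. So, for large $C_*$, the function $2\chi\,U_\varrho(h-u)$ is regular at scale $1$, and $|\Lambda(U_\varrho(h-u))|\le M/2$. The argument applies to every $h$ that is regular at scale $1$ on $\R^m$. Hence, $M$ is at most \eqref{eq:main} plus $M/2$, and the lemma follows.
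\end{proof}

\paragraph{The objective.} Let $\mathcal H=\R^T\oplus\mathcal Y$, where $\mathcal Y$ is the orthogonal sum of $N$ copies of $\ell_2$, which we call blocks. We write $x=(w,v)$ and set $w_0=5$. With the function $\psi$ fixed above, define
\begin{gather*}
V(t)=-\int_0^t\psi(s^2)\,\psi(6-s)\,ds,\qquad Q(v)=\sqrt{1+\|v\|^2},\\
\rho_j(x)=\|v\|^2+\sum_{i=j}^T(|w_i|-1)_+^5,\qquad G_j(x)=w_j\,\psi(w_{j-1}-4)\,\psi(2-2\rho_j(x)).
\end{gather*}
For $j=1,\dots,T$, the function $G_j$ is supported in the \emph{gate}
\[
\mathcal G_j=\{x:\ w_{j-1}\ge4,\ \ |w_i|\le2\text{ for all }i\ge j,\ \ \|v\|\le1\}.
\]
The gates are closed and disjoint. Where $\rho_j\le1$, the derivatives of $\rho_j$ of orders $1$ to $4$ are bounded by $C$. Hence, the derivatives of $G=\sum_jG_j$ of orders $0$ to $4$ are bounded by an absolute constant $C_1\ge1$. With $c_0=1/(10C_1)$, we set
\[
f(x)=\sum_{i=1}^TV(w_i)-c_0\,G(x)+R^2Q(v/R).
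\]

\begin{lemma}\label{lem:obj}
(i) $f(0)-\inf f\le7T$. (ii) If $w_j=0$ and $x\notin\mathcal G_j$, then $\partial f(x)/\partial w_j=0$. (iii) If $w_T=0$, then $\|\nabla f(x)\|\ge c_0$.
\end{lemma}

\begin{proof}
Part (i) follows from $V\ge-6$, $|G|\le2$ and $Q\ge1$. For (ii), note that $V'(0)=0$, and that the functions $G_i$ with $i\ne j$ are locally independent of $w_j$ when $w_j=0$.

For (iii), suppose that $\|\nabla f(x)\|<c_0\le0.1$. Since $c_0\|\nabla G\|\le0.1$, we get $|V'(w_i)|\le0.2$ for all $i$, and $\|v\|/Q(v/R)\le0.2$. Now $V'=-1$ on $(-\infty,-1]\cup[1,5]$. So every $w_i$ with $i\ge1$ lies in $(-1,1)\cup(5,\infty)$, and $\|v\|^2<1/2$. Let $j-1\in\{0,\dots,T-1\}$ be the largest index with $w_{j-1}\ge5$. Then $G=w_j$ near $x$. This gives $\partial f(x)/\partial w_j=V'(w_j)-c_0\le-c_0$, a contradiction.
\end{proof}

\paragraph{The sample functions.} Let $\delta=A\sqrt m\,\ell^{3/2}$, where $A$ is a large absolute constant, and put
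\[
\Psi(x)=\delta\,\big(\Psi_0(x)\oplus R\,\Psi_0(x/R)\big).
\]
The values of $\Psi$ lie in a separable Hilbert space, which we identify with $\ell_2$. Let $E_i$ be the isometry of $\ell_2$ onto block $i$. We may assume that $D\ge R$. The map $\tau(x)=x\,\psi(2-\|x\|^2/D^2)$ is the identity on the ball $\|x\|\le D$, and it satisfies $\|\tau\|\le2D$, $\|\tau'\|\le C$ and $\|\tau''\|\le C/D$. A sample is a uniformly distributed pair $\xi=(i,\varsigma)\in\{1,\dots,N\}\times\{\pm1\}$, and
\[
F(x,\xi)=f(x)+\varsigma\,\langle\tau(x),E_i\Psi(x)\rangle .
\]
Its gradient
\begin{equation}\label{eq:grad}
g(x,\xi)=\nabla f(x)+\varsigma\,\tau'(x)^*E_i\Psi(x)+\varsigma\,\Psi'(x)^*E_i^*\tau(x)
\end{equation}
is unbiased. The first term is $C$-Lipschitz. The second is bounded by $C\delta R$ and is $C\delta$-Lipschitz. For the third, note that $\E\|E_i^*x\|^2\le\|x\|^2/N$ for every $x$, and that $\tau$ and $\Psi'$ are bounded and Lipschitz uniformly in $N$. So, for large $N$, its size and its Lipschitz constant are at most $1$ in mean square. Thus, Assumption 2 holds with
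\begin{equation}\label{eq:const}
\sigma_0=C_2\,\delta R\qquad\text{and}\qquad L_0=C_2\,\delta
\end{equation}
in place of $\sigma$ and $L$, for an absolute constant $C_2$.

We consider the first $n_0=\lfloor(T-1)mR^2/100\rfloor$ evaluations of a memoryless method that starts at $0$ and evaluates gradients in the ball. They belong to the first $n_0$ iterations. We take $N\ge100(mn_0)^2$. Then, with probability at least $0.99$, the samples of these iterations have distinct block indices. The rest of the argument is deterministic and takes place on this event.

\paragraph{One iteration.} Let $\Pi_k$ be the orthogonal projection onto the blocks of the samples of iteration $k$. Let $v_k$ be the $\mathcal Y$-component of $x_k$, and put
\[
\theta_k=\frac1R\sqrt{\frac{m_k}m}\le\frac1R .
\]
We write $w_J(s)$ and $v(s)$ for the components of a vector $s$. We call an iteration \emph{free} if none of its evaluation points lies in a gate.

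\begin{lemma}\label{lem:iter}
We have $\Pi_kx_k=0$. The coordinate $w_j$ of all points and sample gradients is zero until a point of $\mathcal G_j$ is evaluated. Moreover, let $s$ be in the span of the gradients of iteration $k$, and let $1\le J\le T$.
\begin{itemize}
\item[(a)] We have $|w_J(s)|\le\|\Pi_ks\|/20$ and $\|v(s)-\Pi_ks\|\le\|\Pi_ks\|/20$.
\item[(b)] If the iteration is free, then $|w_J(s)|\le\theta_k\|\Pi_ks\|$ and $v(s)=\Pi_ks+a(s)v_k$, where $a$ is a linear functional with $|a(s)|\le\theta_k\|\Pi_ks\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_j$ and $\xi_j=(i_j,\varsigma_j)$ be the points and samples of iteration $k$. Put $S_j=\spn\{g_1,\dots,g_j\}$ and $\zeta_j=\varsigma_jE_{i_j}\Psi(z_j)$. We claim that
\begin{equation}\label{eq:span}
S_j=\spn\{\nabla f(z_t)+\zeta_t:\ t\le j\}.
\end{equation}
We prove this by induction over all evaluations, together with the following statement: for every point or sample gradient $x$ produced so far, $E_i^*x$ is a combination of the vectors $\Psi(z)$ over the points $z$ at which the sample with index $i$ has been evaluated.

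Indeed, the statement shows that the third term of \eqref{eq:grad} at $z_j$ is a combination of the vectors $\Psi'(z_j)^*\Psi(z_t)$ with $t<j$. Since $\langle\Psi(x),\Psi(x')\rangle$ depends only on $\|x-x'\|$, each of these vectors is a multiple of $z_j-z_t\in S_{j-1}$. The second term of \eqref{eq:grad} is $\zeta_j$, so \eqref{eq:span} follows. The statement is preserved because the $\mathcal Y$-component of $\nabla f(z)$ is a multiple of $v(z)$. In particular, $\Pi_kx_k=0$. The assertion about the coordinate $w_j$ follows from \eqref{eq:span} and Lemma~\ref{lem:obj}(ii).

Now let $s=\sum_{t\le j}c_t(\nabla f(z_t)+\zeta_t)$ and $\zeta=\sum_{t\le j}c_t\zeta_t$. Suppose that $h$ is regular at scale $r\in\{1,R\}$ on $x_k+S_{j-1}$. We apply Lemma~\ref{lem:noise} to the points $z_t/r$ of each sample separately. Different samples have orthogonal blocks, so the Cauchy--Schwarz inequality gives
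\begin{equation}\label{eq:key}
\Big|\sum_{t\le j}c_th(z_t)\Big|\le\frac{C\sqrt{m_k}\,\ell^{3/2}}{\delta r}\|\zeta\|=\frac C{Ar}\sqrt{\frac{m_k}m}\,\|\zeta\| .
\end{equation}
Let $e$ be a coordinate vector of $\R^T$ or a unit vector of $\mathcal Y$. The derivatives of $V$, $G$ and $Q$ of orders $1$ to $4$ are bounded by $C$. Hence, $\langle e,\nabla f\rangle=C(h_1+Rh_R)$, where $h_r$ is regular at scale $r$. For large $A$, \eqref{eq:key} yields $|\langle e,s-\zeta\rangle|\le\|\zeta\|/21$. Since $\Pi_k\zeta=\zeta$, we get $\|\Pi_ks\|\ge\frac{20}{21}\|\zeta\|$, and (a) follows.

We prove (b) on $S_j$ by induction on $j$, the case $j=0$ being trivial. In a free iteration, $\nabla G(z_t)=0$, and so
\[
w_J(s)=\sum_tc_tV'(w_J(z_t)).
\]
By the induction hypothesis, the functional $w_J$ has norm at most $1/R$ on $S_{j-1}$. Thus, $V'(w_J(\cdot))/C$ is regular at scale $R$ on $x_k+S_{j-1}$. For large $A$, \eqref{eq:key} gives the first bound.

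If $v_k=0$, then the second claim holds with $a=0$. Otherwise, the induction hypothesis provides a vector $e$ in the range of $\Pi_k$ with $\|e\|\le1$ and $a(\cdot)=\langle e,\cdot\rangle/R$ on $S_{j-1}$. Hence,
\[
v(z_t)-\Pi_kz_t=\big(1+\langle e,v(z_t)\rangle/R\big)\,v_k .
\]
The $\mathcal Y$-component of $\nabla f(z_t)$ is $v(z_t)/Q(v(z_t)/R)$. It follows that
\[
v(s)-\Pi_ks=\Big(\sum_tc_th(z_t)\Big)v_k,\qquad h(x)=\frac1{Q(v/R)}+\langle e,\nabla Q(v/R)\rangle .
\]
The function $h/C$ is regular at scale $R$, so \eqref{eq:key} completes the induction.
\end{proof}

\paragraph{From one gate to the next.}

\begin{lemma}\label{lem:cross}
Let $1\le J<T$. Suppose that a point $z\in\mathcal G_1\cup\dots\cup\mathcal G_J$ is evaluated in iteration $k$, and that a point $z'\in\mathcal G_{J+1}$ is evaluated in iteration $k'\ge k$. If all iterations strictly between $k$ and $k'$ are free, then $\sum_{k<i<k'}m_i>mR^2/100$.
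\end{lemma}

\begin{proof}
We have $w_J(z')-w_J(z)\ge2$, $\|\Pi_kz\|\le1$ and $\|\Pi_{k'}z'\|\le1$. By Lemma~\ref{lem:iter}(a), this excludes $k=k'$. Suppose that the conclusion fails, so that $\sum_{k<i<k'}\theta_i^2\le1/100$.

Put $Y_i=\|v_i\|^2$ and $u_i=\|\Pi_ix_{i+1}\|$. Lemma~\ref{lem:iter}(a), applied to $z'-x_{k'}$, gives
\[
|w_J(z'-x_{k'})|\le1/20\qquad\text{and}\qquad Y_{k'}\le(1+1/20)^2\le2 .
\]
For $k<i<k'$, part (b) gives
\[
Y_{i+1}=(1+a_i)^2Y_i+u_i^2,\qquad|a_i|\le\theta_iu_i,\qquad|w_J(x_{i+1}-x_i)|\le\theta_iu_i .
\]
If $Y_i>0$, then the Cauchy--Schwarz inequality yields
\[
1\le|1+a_i|+\theta_iu_i\le\sqrt{Y_{i+1}}\,\sqrt{Y_i^{-1}+\theta_i^2}.
\]
Thus, $Y_{i+1}>0$ and $Y_{i+1}^{-1}\le Y_i^{-1}+\theta_i^2$. Since $Y_{k'}\le2$, we conclude that $Y_i\le3$ for all $k<i\le k'$. Consequently, for $k<i<k'$,
\[
u_i^2\le Y_{i+1}-Y_i+6\theta_iu_i\le Y_{i+1}-Y_i+\tfrac12u_i^2+18\theta_i^2 .
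\]
Summing gives $\sum_iu_i^2\le5$, and hence $|w_J(x_{k'}-x_{k+1})|\le\sum_i\theta_iu_i\le1/4$. Finally, $\|\Pi_kx_{k+1}\|\le\sqrt3$, so part (a) gives $|w_J(x_{k+1}-z)|\le3/20$. The three displacements add up to less than $2$, a contradiction.
\end{proof}

\paragraph{Completing the proof.} A point of $\mathcal G_{J+1}$ has $w_J\ne0$. By Lemma~\ref{lem:iter}, the gates are therefore first visited in the order $\mathcal G_1,\mathcal G_2,\dots$. We apply Lemma~\ref{lem:cross} to the first evaluation in $\mathcal G_{J+1}$ and the last preceding evaluation in any gate. It shows that more than $mR^2/100$ evaluations lie between the first visits to $\mathcal G_J$ and $\mathcal G_{J+1}$. So $\mathcal G_T$ is not visited during the first $n_0$ evaluations. By Lemmas~\ref{lem:iter} and \ref{lem:obj}(iii), every $x$ in the span of these gradients has $w_T=0$ and $\|\nabla f(x)\|\ge c_0$.

Now put
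\[
\bar\epsilon=\frac{2\epsilon}{c_0},\qquad\mu=\frac{C_2\delta\bar\epsilon}L,\qquad R=\frac{\sigma}{C_2\delta\bar\epsilon},\qquad T=\Big\lfloor\frac{\Delta}{7\bar\epsilon\mu}\Big\rfloor .
\]
For small $c$, the condition on $m$ ensures that $R\ge1$ and $T\ge2$. We carry out the construction with radius $\max\{R,D/\mu\}$ and replace $F(x,\xi)$ with $\bar\epsilon\mu F(x/\mu,\xi)$. By Lemma~\ref{lem:obj}(i) and \eqref{eq:const}, this problem satisfies Assumptions 1 and 2. The gradient bound $c_0$ becomes $2\epsilon$, and
\[
\frac{(T-1)mR^2}{100}\ge\frac{\Delta L\sigma^2m}{C\delta^3\epsilon^4}\ge\frac{c\,\mathcal C_m}{\ell^{9/2}} .
\]
This proves the theorem. \qed

\paragraph{Removing the radius.} Consider a deterministic method that examines finitely many points, all in the span of its observed gradients. Suppose that it computes its coefficients from the observed values of $F$ and the inner products of these gradients. Run it with $\tau$ replaced by the identity and with distinct block indices. By \eqref{eq:span}, all vectors are combinations of the coordinate vectors of $\R^T$ and the vectors $\zeta_j$. The inner products of the latter depend only on the distances between evaluation points and on which evaluations share a sample. By induction, the observed numbers and the norms of all examined points do not depend on $N$, on the indices, or on the signs. So we may choose $D$ larger than all of these norms before choosing $N$.

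With $D$ and $N$ fixed, there are finitely many sample sequences. The gradients of all corresponding runs lie in a finite-dimensional subspace that contains $\R^T$. This subspace is invariant under $\nabla f$, because $\nabla f(x)\in\R^T+\R x$. Restricting $F$ to it preserves Assumptions 1 and 2, the runs, and the gradient norms.

\end{document}
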